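# A Sharp Covariance-Decay Threshold for $L$-mixing of Multivariate Gaussian Data with Factorizable Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent finite-sample bounds for the Bartlett and Welch spectrum estimators assume $L$-mixing data. They cover Gaussian data when the causal spectral factor decays quickly, and Zheng and Lamperski left open which general conditions guarantee this. We determine how much covariance decay is needed when there are at least two channels and the spectrum has an integrable log-determinant. For a regular concave weight $\omega$, the condition $\sum_k\|R[k]\|_2e^{\omega(|k|)}<\infty$ forces every such Gaussian process to be $L$-mixing if and only if $\int_1^\infty\omega(t)^2t^{-2}dt=\infty$. In particular, decay like $\exp(-|k|^\beta)$ suffices exactly when $\beta\ge1/2$. Under fixed, sufficiently large bounds on the weighted covariances and the log-determinant integral, the worst mixing coefficient at lag $\tau$ is $O(e^{-c\omega(\tau)})$ in the divergent case and has exact order $\omega(\tau)^{-1/2}$ in the convergent case. The lower bound comes from two correlated white noises whose joint spectrum belongs to no $L$-mixing process and has no stable causal factor.

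## I. INTRODUCTION

The Bartlett and Welch methods estimate a power spectral density by averaging periodograms of data segments. Lamperski [1] bounded their finite-sample error for Gaussian data and for linearly filtered sub-Gaussian noise. Zheng and Lamperski [2], [3] obtained bounds for the $L$-mixing processes of Gerencsér [4], a class that includes many nonlinear models.

The two theories are connected by Proposition 1 of [2]. It shows that independent sub-Gaussian noise passed through a causal filter $h$ is $L$-mixing when
$$\sum_{\ell\ge0}(\ell+1)\|h[\ell]\|_2<\infty.\tag{1}$$
Spectral factorization [5] gives a causal filter for every Gaussian process whose spectrum $\Phi$ has an integrable log-determinant. General conditions under which this filter satisfies (1) are left open in [2, Remark 1] and again in [3, Remark 2].

If $\Phi$ is nonsingular at every frequency, classical results transfer polynomially weighted summability from the covariances to the filter [6]. Singular frequencies are harder. For one channel, the Carleson–Jacobs–Havin–Shamoyan theorem and its extensions show that the factor keeps half of the Hölder smoothness of $\Phi^{1/2}$; see [7]. In particular, (1) holds if $\Phi^{1/2}$ is infinitely differentiable and $\ln\Phi$ is integrable.

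For several channels, the closest work known to us concerns continuity of the map from a spectrum to its factor [8], [9]. Example 5.1 of [9] shows that a tiny perturbation of a nearly singular matrix on a short band can move the factor substantially. The spectra in that example are discontinuous. Our construction uses a related instability at infinitely many scales within one smooth spectrum.

Our contribution is the exact threshold on covariance decay for two or more channels, among regular concave weights and assuming an integrable log-determinant. Above the threshold, (1) holds. Below it, we construct a spectrum that no $L$-mixing process can have, whatever its distribution and its $\sigma$-algebras. We also find the exact worst-case order of the mixing coefficients below the threshold. The example shows that the scalar half-smoothness theorem has no matrix analogue: $\Phi^{1/2}$ can be infinitely differentiable while the factor is discontinuous.

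Section II formulates the problem, and Section III states the results. Section IV develops the required properties of spectral factors. Section V contains the main proofs. Section VI works out the effect of a noise floor, and Section VII concludes.

## II. Problem Setup

### A. Notation

Bold symbols are random, $j$ is the imaginary unit, and $\|\mathbf x\|_{L_q}=(\mathbb E\|\mathbf x\|_2^q)^{1/q}$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.

Functions of the frequency $s$ have period one, and $|s|$ is the distance from $s$ to $\mathbb Z$ in statements about such functions. Within an interval $J$ of length $|J|$, we use ordinary distance. Integrals without limits are over one period. The positive constants $c,C$ may change between lines and depend only on the parameters $\omega,n,B$ introduced below.

### B. $L$-mixing processes

Let $(\mathcal F_k)$ be increasing and $(\mathcal F_k^+)$ decreasing sequences of $\sigma$-algebras, with $\mathcal F_k$ independent of $\mathcal F_k^+$. For a process $\mathbf y$ adapted to $(\mathcal F_k)$, set
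$$\gamma_q(\tau,\mathbf y)=\sup_{k\ge\tau}\big\|\mathbf y[k]-\mathbb E[\mathbf y[k]\mid\mathcal F^+_{k-\tau}]\big\|_{L_q},$$
$$M_q(\mathbf y)=\sup_{k\ge0}\|\mathbf y[k]\|_{L_q},\qquad \Gamma_{d,q}(\mathbf y)=\sum_{\tau\ge0}\gamma_q(\tau,\mathbf y).$$
We call $\mathbf y$ *$L$-mixing* if some choice of the $\sigma$-algebras makes $M_q$ and $\Gamma_{d,q}$ finite for all $q\ge1$.

### C. Problem and Spectral Classes

Let $\mathbf y[k]\in\mathbb R^n$, $k\in\mathbb Z$, be stationary with mean zero. Write
$$R[k]=\mathbb E[\mathbf y[k]\mathbf y[0]^\top],\qquad\Phi(s)=\sum_kR[k]e^{-j2\pi sk}.$$
We call $\Phi$ *factorizable* if $\int\ln\det\Phi>-\infty$. In that case the Wiener–Masani theorem [5] gives
$$\mathbf y[k]=\sum_{\ell\ge0}h[\ell]\boldsymbol\zeta[k-\ell],$$
where $\boldsymbol\zeta$ is white with covariance $I_n$, and the pasts of $\boldsymbol\zeta$ and $\mathbf y$ have the same closed linear span. We call $h$ the *Wold filter*. The function $H(z)=\sum_\ell h[\ell]z^\ell$ has entries in the Hardy space $H^2$ and satisfies $\Phi(s)=H(z)H(z)^*$ for almost every $z=e^{-j2\pi s}$. Its determinant is outer, meaning that $\ln|\det H|$ is the Poisson integral of its boundary values.

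Define
$$\rho_\Phi(\tau)=\Big(\sum_{\ell\ge\tau}\|h[\ell]\|_F^2\Big)^{1/2}.$$
This is the $L_2$ norm of the best linear predictor of $\mathbf y[\tau]$ from $\mathbf y[0],\mathbf y[-1],\dots$.

A *weight* is a continuous function $\omega$ on $[0,\infty)$, continuously differentiable on $(0,\infty)$, such that:

- $\omega(0)=0$, and $\omega'$ is positive and nonincreasing;
- $t\omega'(t)$ is nondecreasing, and is at least $1$ for large $t$.

Examples are $\alpha t^\beta$ with $\alpha>0$, $0<\beta\le1$, and $\alpha\ln(1+t)$ with $\alpha>1$. Every weight is subadditive, has $\omega(t)/t$ nonincreasing, and satisfies $t\omega'(t)\le\omega(t)$ and $\omega(t)\ge\ln t-C$.

For $X(s)=\sum_kx[k]e^{-j2\pi sk}$, put $\|X\|_\omega=\sum_k\|x[k]\|_2e^{\omega(|k|)}$. Subadditivity gives $\|XY\|_\omega\le\|X\|_\omega\|Y\|_\omega$. For $B\ge1$, let $\mathcal S_n(\omega,B)$ be the set of $n\times n$ spectra with
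$$\|\Phi\|_\omega\le B,\qquad\int\ln\det\Phi\ge-B.$$
The problem is to determine
$$\rho^\star(\tau)=\sup\{\rho_\Phi(\tau):\Phi\in\mathcal S_n(\omega,B)\}.$$

### D. Comparison with Assumptions from [1], [2]

Let $\hat{\boldsymbol\Phi}_k(s)$ be a Bartlett or Welch estimate from $k\ge4$ segments, with a fixed overlap ratio. Theorem 1 of [2] gives
$$\|\hat{\boldsymbol\Phi}_k(s)-\mathbb E\hat{\boldsymbol\Phi}_k(s)\|_{L_q}\le b_q\,k^{-1/2}\log_2\log_2k,$$
and [3] removes the logarithmic factor. The constant $b_q$ is an explicit increasing function of $M_{4q}(\mathbf y)$ and $\Gamma_{d,4q}(\mathbf y)$, and is at least their product. For Gaussian data, the corresponding deviation bound in [1] involves the process only through $n$ and $\sup_s\|\Phi(s)\|_2$.

The following observation shows that $\rho_\Phi$ decides whether the $L$-mixing theory covers a Gaussian process. Its first part is the standard passage from near-epoch dependence to a mixingale bound [10]. We prove it in Subsection V-D.

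**Proposition 1.** *Let $\mathbf y$ be stationary with mean zero and factorizable spectrum $\Phi$. For every admissible choice of $\sigma$-algebras, $\gamma_2(\tau,\mathbf y)\ge\rho_\Phi(\tau)$. If $\mathbf y$ is Gaussian, one choice gives $\gamma_2(\tau,\mathbf y)=\rho_\Phi(\tau)$ and, for all $q\ge1$,*
$$\gamma_q(\tau,\mathbf y)\le\sqrt q\,\rho_\Phi(\tau),\qquad M_q(\mathbf y)\le\sqrt q\,\rho_\Phi(0).$$

## III. Main Results

The behavior of $\rho^\star$ depends on whether
$$\mathcal I(\omega)=\int_1^\infty\frac{\omega(t)^2}{t^2}\,dt$$
is finite.

**Theorem 1.** *Let $\omega$ be a weight, $n\ge1$ and $B\ge1$. The following hold for all integers $\tau\ge1$.*

1. *If $\mathcal I(\omega)=\infty$, then $\rho^\star(\tau)\le Ce^{-c\omega(\tau)}$.*
2. *If $\mathcal I(\omega)<\infty$, then $\rho^\star(\tau)\le C\omega(\tau)^{-1/2}$.*
3. *If $\mathcal I(\omega)<\infty$, $n\ge2$ and $B\ge B_0$, where $B_0$ depends only on $\omega$, then $\rho^\star(\tau)\ge c\,\omega(\tau)^{-1/2}$.*

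For $B\ge4$, part 1 is optimal up to the constants. Indeed, $\boldsymbol\zeta[k]+e^{-\omega(\tau)}\boldsymbol\zeta[k-\tau]$ has a spectrum in $\mathcal S_n(\omega,4)$ with $\rho_\Phi(\tau)\ge e^{-\omega(\tau)}$.

In part 3 the spectrum may depend on $\tau$. The next theorem gives a single spectrum that comes arbitrarily close to this rate along a subsequence.

**Theorem 2.** *Let $\omega$ be a weight with $\mathcal I(\omega)<\infty$, and let $\eta_\tau\to0$. There is $\Phi\in\mathcal S_2(\omega,B_0)$ with these properties.*

1. *Both channels are white: $\Phi_{11}=\Phi_{22}=1$. Also $\|\Phi^{1/2}\|_\omega<\infty$, and $\Phi(s)$ is singular only at $s=0$.*
2. *For infinitely many $\tau$, $\rho_\Phi(\tau)\ge\eta_\tau\,\omega(\tau)^{-1/2}$. Moreover $\sum_\tau\rho_\Phi(\tau)=\infty$, so no process with spectrum $\Phi$ is $L$-mixing.*
3. *No causal filter with a continuous frequency response, and hence no absolutely summable causal filter, produces $\Phi$ from white noise of any finite dimension.*

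These theorems settle the question from [2] for conditions given by a weight on the covariances.

**Corollary 1.** *Fix a weight $\omega$ and $n\ge2$. Consider the stationary zero-mean Gaussian processes in $\mathbb R^n$ with factorizable spectrum and $\|\Phi\|_\omega<\infty$. The following are equivalent:*

- *$\mathcal I(\omega)=\infty$;*
- *all their Wold filters satisfy (1);*
- *all of them are $L$-mixing.*

*In that case $M_q(\mathbf y)+\Gamma_{d,q}(\mathbf y)\le C\sqrt q$ uniformly over $\Phi\in\mathcal S_n(\omega,B)$, for the $\sigma$-algebras of Proposition 1.*

For $\omega(t)=\alpha t^\beta$, the condition is $\beta\ge1/2$. For a weight equal to $\sqrt t/(\ln t)^b$ at large $t$, it is $b\le1/2$. When it holds, $b_q=O(q^{5/2})$, so the high-probability bound in [2, Theorem 2] applies uniformly over the class.

**Remark 1.** Take $\omega(t)=t^\beta$ with $\beta<1/2$. The Gaussian process of Theorem 2 is white noise passed through the two-sided filter $\Phi^{1/2}$, whose coefficients decay faster than every power. It satisfies both data assumptions of [1], but $b_q=\infty$ for every $q$ and every choice of $\sigma$-algebras. Thus causality cannot be dropped from [2, Proposition 1], even for spectra that have a causal factorization.

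## IV. Properties of Spectral Factors

This section collects the tools for the main proofs. In Subsections A and B, fix $\Phi\in\mathcal S_n(\omega,B)$ and put $D=\det\Phi/(n!B^n)$. Then
$$\|D\|_\omega\le1,\qquad0\le D\le1,\qquad\int\ln(2/D)\le\Lambda:=B+\ln(2\,n!B^n).\tag{2}$$

### A. Reduction to the Determinant

Let $P_\tau$ be the Poisson kernel at radius $e^{-1/\tau}$. For $\psi\ge0$, set
$$Q_\tau(\psi)=\int\min\{1,P_\tau*\psi\}.$$
This functional is monotone and subadditive, and $Q_\tau(\psi)\le\int\psi$. Since $P_\tau(s)\le1/(\tau|s|^2)$, a function of mass $\mu$ supported in an interval $J$ satisfies
$$Q_\tau(\psi)\le|J|+2\int_0^\infty\min\Big\{1,\frac{\mu}{\tau x^2}\Big\}dx=|J|+4\sqrt{\mu/\tau}.\tag{3}$$

Barclay [8] compared matrix factors through their determinants at the origin. We make such a comparison at every point of a circle close to the boundary.

**Lemma 1.** *For integers $\tau\ge1$, let $u_\tau=\ln(1+e^{-\omega(\tau)}/D)$. Then $\rho_\Phi(2\tau)^2\le CQ_\tau(u_\tau)$.*

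*Proof.* Let $\epsilon=Be^{-\omega(\tau)}$ and $\Psi(s)=\sum_{|k|\le\tau}R[k]e^{-j2\pi sk}+2\epsilon I_n$. Then
$$\Phi+\epsilon I_n\preceq\Psi\preceq\Phi+3\epsilon I_n\preceq4BI_n.$$
By the matrix Fejér–Riesz theorem [11], $\Psi=GG^*$ on the circle, where $G$ is a polynomial of degree at most $\tau$ that is invertible on the closed disc.

Write $U=G^{-1}H=\sum_\ell U_\ell z^\ell$. Its entries are in $H^2$, and $UU^*\preceq I_n$ on the circle. Therefore $\|U(z)\|_2\le1$ in the disc.

We have $\det\Psi\le\det\Phi+3n\epsilon(4B)^{n-1}$. So, on the circle,
$$-\ln|\det U|^2=\ln\frac{\det\Psi}{\det\Phi}\le Cu_\tau.$$
Since $\det U$ is outer, $-\ln|\det U(z)|^2\le C(P_\tau*u_\tau)(s)$ at $z=e^{-1/\tau-j2\pi s}$. Apply $1-x\le\min\{1,-\ln x\}$ to the squared singular values of $U(z)$ to get
$$n-\|U(z)\|_F^2\le C\min\{1,(P_\tau*u_\tau)(s)\}.$$
Integrate over $s$. Parseval's identity and $\sum_\ell\|U_\ell\|_F^2\le n$ give
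$$(1-e^{-2})\sum_{\ell\ge\tau}\|U_\ell\|_F^2\le\sum_\ell(1-e^{-2\ell/\tau})\|U_\ell\|_F^2\le CQ_\tau(u_\tau).$$
Finally, $H=GU$, and $G\sum_{\ell<\tau}U_\ell z^\ell$ has degree less than $2\tau$. Hence $\rho_\Phi(2\tau)^2\le4B\sum_{\ell\ge\tau}\|U_\ell\|_F^2$. ∎

### B. Small Values of the Determinant

Put $\delta(t)=\omega(t)/(80t)$, which is nonincreasing. Fix $t_0\ge1$ such that $x\omega'(x)\ge1$ whenever $\omega(x)\ge\omega(t_0)/2$. The next lemma combines weighted Fekete points with the interpolation argument behind Remez inequalities for smooth functions; compare [12].

**Lemma 2.** *Let $t\ge t_0$, $w=\omega(t)$ and $p=\lceil w\rceil$. Let $J$ be a closed interval with $0<|J|\le\delta(t)$ and $\max_JD\ge2e^{-w/4}$. Then $p\le2w$, and there are $s_1,\dots,s_p\in J$ such that*
$$D(s)\ge e^{-w}\prod_{i=1}^p\frac{|s-s_i|}{|J|},\qquad s\in J.$$

*Proof.* Let $t_1=\omega^{-1}(w/2)$, $\mu=t_1\omega'(t_1)$ and $m=\lfloor\mu\rfloor$. Then $1\le\mu\le w/2$, so $p\le2w$. Concavity gives $w/2\le t\omega'(t_1)$, and therefore $m\ge\mu/2\ge t_1w/(4t)$.

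The function $x\mapsto\omega(e^x)$ is convex, so $\omega(k)\ge w/2+\mu\ln(k/t_1)$ for $k\ge1$. Multiplying by $m/\mu\in[1/2,1]$ and using $\omega(k)\ge0$ gives $k^me^{-\omega(k)}\le t_1^me^{-w/4}$. By (2), $D$ has $m$ continuous derivatives, and
$$\frac{|J|^m}{m!}\sup|D^{(m)}|\le\Big(\frac{2\pi e\,t_1|J|}{m}\Big)^me^{-w/4}\le e^{-w/4}.$$

Rescale $J$ to $[0,1]$, and let $D_\varepsilon=D+\varepsilon$ with $\varepsilon>0$. Interpolate $D_\varepsilon$ at distinct points $x_0,\dots,x_{m-1}$, and evaluate at a maximizer of $D$. The last display bounds the interpolation remainder, so
$$e^{-w/4}\le\sum_{i=0}^{m-1}\frac{D_\varepsilon(x_i)}{\prod_{l\ne i}|x_i-x_l|}.\tag{4}$$
Choose $x_1,\dots,x_{m-1}$ to maximize
$$\prod_{1\le i<l}|x_i-x_l|\Big/\prod_{i\ge1}D_\varepsilon(x_i),$$
and let $x_0=x$ be any other point. Replacing one $x_i$ by $x$ cannot increase this quotient. Hence every term of (4) is at most the term with $i=0$, and
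$$D_\varepsilon(x)\ge m^{-1}e^{-w/4}\prod_{i=1}^{m-1}|x-x_i|.$$
This also holds when $x$ is one of the chosen points. Let $\varepsilon\to0$ along a sequence for which the chosen points converge, and use $m\le e^{w/2}$. Adding arbitrary points to reach a total of $p$ only decreases the product. ∎

We also need a form of the classical Boutroux–Cartan lemma.

**Lemma 3.** *For $x_1,\dots,x_p\in[0,1]$ and $\varepsilon>0$, the set $\{x\in[0,1]:\prod_i|x-x_i|<\varepsilon^p\}$ is covered by finitely many subintervals of $[0,1]$ whose lengths $\theta_l$ satisfy $\sum_l\theta_l^{1/4}\le5\varepsilon^{1/4}$.*

*Proof.* The numbers $r_i=\varepsilon(ei/p)^4$, $1\le i\le p$, have product at least $\varepsilon^p$. So for each $x$ in the set, some interval $[x-r_i,x+r_i]$ contains at least $i$ of the points, counted with multiplicity. Select disjoint intervals of this kind greedily, longest first. Their indices sum to at most $p$, and their threefold enlargements cover the set. Thus $\sum_l\theta_l^{1/4}\le6^{1/4}e\,\varepsilon^{1/4}$. ∎

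### C. Cutoff Functions

The example uses the standard construction of cutoffs by repeated averaging [13, Section 1.3]. Finiteness of $\mathcal I(\omega)$ makes their transition widths summable.

**Lemma 4.** *Suppose $\mathcal I(\omega)<\infty$. There are a constant $A$ and a decreasing summable sequence $(\sigma_m)$, depending only on $\omega$, with the following property. For each integer $m\ge1$ and each $d>0$, some even periodic function $\chi$ with values in $[0,1]$ satisfies*
$$\chi=0\text{ for }|s|\le d,\qquad\chi=1\text{ for }|s|>d+\sigma_m,\qquad\|\chi\|_\omega\le Ae^m.$$

*Proof.* Set $\kappa_l=1/\omega^{-1}(l/3)$ and $\sigma_m=\sum_{l>m}\kappa_l$. Then
$$\sum_{m\ge0}\sigma_m=\sum_{l\ge1}l\kappa_l=\int_0^\infty\sum_{1\le l\le3\omega(t)}l\,\frac{dt}{t^2}\le9\int_{\omega^{-1}(1/3)}^\infty\frac{\omega(t)^2}{t^2}dt<\infty.$$
Convolve the indicator of $\{|s|>d+\sigma_m/2\}$ with the uniform distributions on $[-\kappa_l/2,\kappa_l/2]$ for all $l>m$. The result $\chi$ takes the required values.

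Each $l$ with $m<l\le3\omega(|k|)$ multiplies the $k$th Fourier coefficient by a number of modulus at most $1/(\pi|k|\kappa_l)\le e^{-1}$. That coefficient therefore has modulus at most $e^{m+1-3\omega(|k|)}$. Take $A=e\sum_ke^{-2\omega(|k|)}<\infty$. ∎

## V. Proofs of Main Results

### A. Proof of Theorem 1, Part 1

The function $\rho_\Phi$ is nonincreasing, $\rho_\Phi(0)^2\le nB$, and $\omega(\lfloor\tau/2\rfloor)\ge\omega(\tau)/3$ for $\tau\ge2$. For both upper bounds it therefore suffices to estimate $\rho_\Phi(2\tau)$ for large $\tau$.

Integration by parts gives
$$\int_{t_0}^T\frac{\omega(t)\omega'(t)}{t}dt=\Big[\frac{\omega(t)^2}{2t}\Big]_{t_0}^T+\frac12\int_{t_0}^T\frac{\omega(t)^2}{t^2}dt\longrightarrow\infty.$$
Since $\delta$ is bounded on $[t_0,\infty)$, we can fix $T=T(\omega,n,B)$ with
$$\frac14\int_{t_0}^T\min\{1,\delta(t)\}\,\omega'(t)\,dt>\Lambda.\tag{5}$$

For every $x$, there is $t\in[t_0,T]$ such that $[x,x+\delta(t)]$ satisfies the hypothesis of Lemma 2. Otherwise, for all such $t$, the set $\{\ln(2/D)>\omega(t)/4\}$ would have measure at least $\min\{1,\delta(t)\}$. Integrating over the levels and using (5) would contradict (2).

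Placing these intervals end to end covers $[0,1]$ by finitely many intervals of total length at most $1+\delta(t_0)$. Let $\kappa=1/(4\omega(T))$, so that $\kappa p\le1/2$ on each interval $J$. Lemma 2 and the arithmetic–geometric mean inequality give
$$\int_JD^{-\kappa}\le\frac{e^{1/4}}p\sum_{i=1}^p\int_J\Big(\frac{|J|}{|s-s_i|}\Big)^{1/2}ds\le4|J|.$$
Thus $\int D^{-\kappa}\le C$. Since $\ln(1+x)\le x^\kappa/\kappa$, Lemma 1 yields
$$\rho_\Phi(2\tau)^2\le C\int u_\tau\le Ce^{-\kappa\omega(\tau)}.\qquad∎$$

### B. Proof of Theorem 1, Part 2

We have $\omega(t)^2/t\le\int_t^\infty\omega(x)^2x^{-2}dx\to0$. So we may assume $\tau\ge t_0$ and $\delta(\tau)\le1$. With $w=\omega(\tau)$,
$$u_\tau\le e^{-w/2}+\psi,\qquad\psi=\ln(2/D)\,1_{\{D<e^{-w/2}\}}.$$
By Lemma 1, it is enough to prove $Q_\tau(\psi)\le C/w$.

Divide $[0,1]$ into equal intervals $J$ with $w/(160\tau)\le|J|\le\delta(\tau)$. Set
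$$v_J=\max\{\omega(t_0),\,4\ln(2/\max_JD)\}.$$
By (2),
$$\sum_J|J|v_J\le\omega(t_0)+4\Lambda.\tag{6}$$

*Intervals with $v_J>w/4$.* By (6), their total length is at most $C/w$, so their number is at most $C\tau/w^2$. Also $\int\psi\le\Lambda$. Inequality (3) and Cauchy–Schwarz bound the sum of $Q_\tau(\psi1_J)$ over these intervals by
$$\frac Cw+4\Big(\frac{C\tau}{w^2}\cdot\frac\Lambda\tau\Big)^{1/2}\le\frac Cw.$$

*Intervals with $v_J\le w/4$.* Lemma 2 applies with $t=\omega^{-1}(v_J)\in[t_0,\tau]$ and gives $p\le2v_J$ points. Wherever $\psi\ne0$ in $J$,
$$\prod_{i=1}^p\frac{|s-s_i|}{|J|}<e^{v_J-w/2}\le e^{-w/4}.$$
Lemma 3 covers this set by intervals $J_l\subset J$ of lengths $\theta_l|J|$, where
$$\sum_l\theta_l^{1/4}\le5e^{-w/(16p)}\le Cv_J/w.$$
The integral of $\ln(|J|/|s-s_i|)$ over $J_l$ is at most $|J_l|\ln(2e/\theta_l)$. Using Lemma 2 again,
$$\int_{J_l}\psi\le|J_l|\big(\ln2+v_J+p\ln(2e/\theta_l)\big)\le Cw|J|\theta_l^{1/2}\le C\tau|J|^2\theta_l^{1/2}.$$
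Now (3) gives $Q_\tau(\psi1_{J_l})\le C|J|\theta_l^{1/4}$. Therefore $Q_\tau(\psi1_J)\le C|J|v_J/w$. Summing with (6) completes the proof. ∎

### C. Proof of Theorem 2 and of Theorem 1, Part 3

We arrange that, in a narrow band, the difference of the two channels is tiny and contains a comparably small copy of the future of the first channel. That copy barely affects the covariances, but a predictor can amplify it. The log-determinant constraint allows a band of width about $1/\omega(\tau)$.

**Step 1: the spectrum.** Choose integers $\tau_1<\tau_2<\cdots$. Set $m_0=1$, $m_i=\lceil3\omega(\tau_i)\rceil$ and $\Delta_i=2^{-i}/m_i$. We require
$$m_i\ge100m_{i-1},\qquad\sigma_{m_i}\le\frac{\Delta_i}{200},\qquad\frac{12m_i}{\Delta_i}\le\tau_i,\qquad3\tau_i\le e^{2m_i}.\tag{7}$$
Given the earlier choices, these conditions hold for every sufficiently large $\tau_i$. This follows from $m\sigma_m\to0$, $\omega(t)^2/t\to0$ and $\omega(t)\ge\ln t-C$. They imply $m_i\le4\omega(\tau_i)$ and $\Delta_{i+1}\le\Delta_i/200$.

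For $m_{i-1}\le m<m_i$, put $d_m=\Delta_i$, and let $\chi_m$ be the cutoff from Lemma 4 with parameters $m,d_m$. Define
$$g=\sum_{m\ge1}e^{-3m}\chi_m,\qquad a(s)=\sum_{i\ge1}e^{-3m_i}\chi_{m_i}(s)\sin(6\pi\tau_is),$$
$$\phi=e^{ja}\cos g,\qquad\Phi=\begin{bmatrix}1&\phi\\\bar\phi&1\end{bmatrix}.$$
Here $g$ is even, $a$ is odd, and $|a|\le g\le1/19$. So $\Phi$ is the spectrum of a real process.

The $i$th sine has $\omega$-norm $e^{\omega(3\tau_i)}\le e^{m_i}$. Hence $\|g\|_\omega\le A$, $\|a\|_\omega\le A$, and $\|\Phi\|_\omega\le1+2e^{2A}$. With $\vartheta=\pi/4-g/2$,
$$\Phi^{1/2}=\begin{bmatrix}\cos\vartheta&e^{ja}\sin\vartheta\\e^{-ja}\sin\vartheta&\cos\vartheta\end{bmatrix},$$
which also has finite $\omega$-norm.

Let $\nu(s)$ count the indices $m$ with $|s|\le d_m+\sigma_m$. It is finite for $s\ne0$. Some $m\le\nu(s)+1$ then has $\chi_m(s)=1$, so
$$\det\Phi=\sin^2g\ge g^2/2\ge e^{-6(\nu+1)}/2.$$
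Since $\sum_md_m\le\sum_im_i\Delta_i=1$, we have $\int\nu\le2+2\sum_m\sigma_m$. Thus $\Phi\in\mathcal S_2(\omega,B_0)$, with $B_0$ independent of the sequence $(\tau_i)$. This proves part 1 of Theorem 2.

**Step 2: the spectrum in one band.** Fix $i$, and abbreviate $\tau=\tau_i$, $\Delta=\Delta_i$ and $\epsilon=e^{-3m_i}$. On $|s|\le\Delta$, every $\chi_m$ with $m<m_i$ vanishes. There we have
$$g\le2\epsilon,\qquad|a(s)-\epsilon\chi_{m_i}(s)\sin(6\pi\tau s)|\le\epsilon/19.$$
Also $\chi_{m_i}=1$ for $|s|>\Delta/100$. At every frequency, $|\phi-1-ja|\le(g^2+a^2)/2\le g^2$. Consequently,
$$|\phi(s)-1-j\epsilon\sin(6\pi\tau s)|\le\begin{cases}2\epsilon,&|s|\le\Delta/100,\\\epsilon/10,&\Delta/100<|s|\le\Delta,\\1,&|s|>\Delta.\end{cases}$$

Suppose that $W$ is a trigonometric polynomial of degree at most $2\tau$ with
$$\int W=1,\qquad0\le W\le3/\Delta,\qquad W\le\epsilon^2\text{ for }|s|>\Delta.\tag{8}$$
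The degree bound gives $\int W(s)\,j\epsilon\sin(6\pi\tau s)e^{j6\pi\tau s}ds=-\epsilon/2$. Therefore
$$\Big|\int W(s)(\phi(s)-1)e^{j6\pi\tau s}ds\Big|\ge\frac\epsilon2-\frac{6\epsilon}{50}-\frac\epsilon{10}-\epsilon^2\ge\frac\epsilon4.\tag{9}$$

**Step 3: a low-pass filter.** Let $N=\lceil3/\Delta\rceil$. Let $F_0$ be the multiple of
$$\Big(\frac{\sin(\pi Ns)}{N\sin(\pi s)}\Big)^{8m_i}$$
with integral one. Its degree is $4m_i(N-1)\le\tau$, by (7). Its Fourier coefficients have modulus at most one, so $F_0(0)\le3\tau$. For $|s|\ge\Delta/2$, the ratio above has modulus at most $1/3$, and $F_0(s)\le3\tau\,3^{-8m_i}\le\epsilon^2$.

Define
$$F(s)=\frac1\Delta\int_{-\Delta/2}^{\Delta/2}F_0(s-x)\,dx=\sum_{|k|\le\tau}f[k]e^{-j2\pi sk}.$$
The sequence $f$ is real and even. Moreover $\int F=1$, $0\le F\le1/\Delta$, and $F\le\epsilon^2$ for $|s|>\Delta$. By Cauchy–Schwarz,
$$\frac1{3\Delta}\le\frac{(1-\epsilon^2)^2}{2\Delta}\le\int F^2=\|f\|_2^2\le\frac1\Delta.$$
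Thus both $F$ and $F^2/\|f\|_2^2$ satisfy (8).

**Step 4: prediction.** For any process $\mathbf y$ with spectrum $\Phi$, put
$$\mathbf x=\sum_{|k|\le\tau}f[k]\,(\mathbf y_2[k]-\mathbf y_1[k]).$$
The difference of the channels has spectrum $2-2\operatorname{Re}\phi\le2g^2$. Hence
$$\mathbb E\mathbf x^2\le2\int F^2g^2\le8\epsilon^2/\Delta+2\epsilon^4\le10\epsilon^2/\Delta.\tag{10}$$
The covariance $\mathbb E[\mathbf y_1[3\tau]\mathbf x]$ is the integral in (9) with $W=F$. Since $\mathbf x$ is linear in the data up to time $\tau$, we get $\epsilon/4\le\rho_\Phi(2\tau)\|\mathbf x\|_{L_2}$. Therefore
$$\rho_\Phi(\tau_i)^2\ge\frac{\Delta_i}{160}\ge\frac{2^{-i}}{640\,\omega(\tau_i)}.\tag{11}$$

Every sufficiently large integer can serve as $\tau_1$. So (11) with $i=1$ proves part 3 of Theorem 1 for $n=2$; the remaining small lags follow by monotonicity. For $n>2$, append independent white channels.

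For part 2 of Theorem 2, also choose $\tau_i$ so that $\eta_{\tau_i}^2\le2^{-i}/640$. By (7), $\Delta_i\ge12/\tau_i$, so (11) gives
$$\sum_\ell\rho_\Phi(\ell)\ge\tau_i\rho_\Phi(\tau_i)\longrightarrow\infty.$$
Proposition 1 now excludes $L$-mixing.

**Step 5: no continuous causal factor.** Suppose $\mathbf y$ is obtained from normalized white noise by a causal filter with continuous frequency response $V$. The Fejér means $V_\tau$, with lags $0,\dots,\tau-1$, converge uniformly to $V$.

For $\tau=\tau_i$, put $\mathbf x'=\sum_{|k|\le\tau}f[k]\mathbf y_1[3\tau+k]$. Replacing $V$ by $V_\tau$ changes $\mathbf x'$ by at most $\|f\|_2\sup_s\|V-V_\tau\|_2$ in $L_2$. The resulting variable uses only noise after time $\tau$, so it is orthogonal to $\mathbf x$. Apply (9) with $W=F^2/\|f\|_2^2$, together with (10):
$$\frac\epsilon4\|f\|_2^2\le|\mathbb E[\mathbf x'\mathbf x]|\le\|f\|_2\,\epsilon\sqrt{10/\Delta}\ \sup_s\|V-V_\tau\|_2.$$
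Thus $\sup_s\|V-V_{\tau_i}\|_2\ge1/(4\sqrt{30})$ for every $i$, contradicting uniform convergence. ∎

### D. Proofs of Proposition 1 and Corollary 1

Let $\Pi_k$ be the coordinatewise projection onto the linear span of the entries of $\mathbf y[0],\dots,\mathbf y[k-\tau]$. The vector $\mathbb E[\mathbf y[k]\mid\mathcal F_{k-\tau}^+]$ has mean zero and is independent of those entries, so its projection vanishes. Hence $\|\Pi_k\mathbf y[k]\|_{L_2}\le\gamma_2(\tau,\mathbf y)$. By stationarity, the left side tends to $\rho_\Phi(\tau)$ as $k\to\infty$.

For Gaussian data, the innovations are independent. Take $\mathcal F_k=\sigma(\boldsymbol\zeta[\ell]:\ell\le k)$ and $\mathcal F_k^+=\sigma(\boldsymbol\zeta[\ell]:\ell>k)$. The difference defining $\gamma_q(\tau,\mathbf y)$ is then $\sum_{\ell\ge\tau}h[\ell]\boldsymbol\zeta[k-\ell]$. Every centered Gaussian vector satisfies $\|\mathbf x\|_{L_q}\le\sqrt q\,\|\mathbf x\|_{L_2}$, which proves Proposition 1.

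If $\mathcal I(\omega)=\infty$, then $t\omega'(t)\to\infty$, since otherwise $\omega(t)=O(\ln t)$. So $e^{-c\omega(\ell)}$ decays faster than every power of $\ell$. Because $\|h[\ell]\|_2\le\rho_\Phi(\ell)$, Theorem 1 gives (1). Proposition 1 then gives $L$-mixing with the stated bounds.

If $\mathcal I(\omega)<\infty$, take the Gaussian process of Theorem 2 and append $n-2$ independent white channels. It is not $L$-mixing. It also violates (1), because $\sum_\tau\rho_\Phi(\tau)\le\sum_\ell(\ell+1)\|h[\ell]\|_F$. ∎

## VI. Example: Data with a Noise Floor

Adding a little white Gaussian noise restores $L$-mixing for stretched-exponential covariances. The same proofs show how large the mixing constant can then be.

**Proposition 2.** *Let $\omega(t)=t^\beta$ with $0<\beta<1/2$, let $n\ge2$, and let $B\ge B_0+1$. Define*
$$\Gamma^\star(\lambda)=\sup\Big\{\sum_{\tau\ge0}\rho_\Phi(\tau):\ \Phi\in\mathcal S_n(\omega,B),\ \Phi\succeq\lambda I_n\Big\}.$$
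*For all sufficiently small $\lambda>0$,*
$$c\,(\ln\lambda^{-1})^{1/\beta-1/2}\le\Gamma^\star(\lambda)\le C\,(\ln\lambda^{-1})^{1/\beta-1/2}.$$

*Proof.* Here $D\ge c\lambda^n$. For $\tau\ge T_\lambda:=(2n\ln\lambda^{-1})^{1/\beta}$, Lemma 1 gives
$$\rho_\Phi(2\tau)^2\le C\lambda^{-n}e^{-\tau^\beta}\le Ce^{-\tau^\beta/2}.$$
The lags beyond $2T_\lambda+2$ therefore contribute at most $C$. By Theorem 1, the others contribute at most $CT_\lambda^{1-\beta/2}$.

For the lower bound, use Subsection V-C with $\tau_1=\lfloor(\ln\lambda^{-1}/24)^{1/\beta}\rfloor$, so that $\lambda\le e^{-6m_1}=\epsilon^2$. Append $n-2$ white channels and add $\lambda I_n$ to the spectrum. The result lies in $\mathcal S_n(\omega,B_0+1)$.

This addition leaves $\mathbb E[\mathbf y_1[3\tau_1]\mathbf x]$ unchanged and increases the variance in (10) by at most $2\epsilon^2/\Delta_1$. So the new spectrum has $\rho(\tau_1)^2\ge\Delta_1/192$, and its sum is at least $\tau_1\rho(\tau_1)\ge c\tau_1^{1-\beta/2}$. ∎

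By Proposition 1, the constant $b_q$ of [2] is unbounded over these nonsingular Gaussian examples as $\lambda\to0$, however the $\sigma$-algebras are chosen. The deviation bound of [1] stays uniform over them. For $1/2\le\beta\le1$, Theorem 1 instead bounds $\Gamma^\star(\lambda)$ independently of $\lambda$.

## VII. Conclusion and Future Work

For factorizable spectra with at least two channels, covariance decay given by a weight $\omega$ brings all Gaussian data within the $L$-mixing theory exactly when $\int_1^\infty\omega(t)^2t^{-2}dt$ diverges. Below this threshold, the worst mixing coefficients over sufficiently large classes have order $\omega(\tau)^{-1/2}$. The obstruction is determined by the spectrum alone, so no other choice of innovations or $\sigma$-algebras removes it.

Our lower bounds need two channels, and we do not claim that part 2 of Theorem 1 is sharp for $n=1$. We have also not optimized the constants. Their dependence on $n$ and $B$, and the best exponent $c$ in part 1, remain to be determined.
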